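# A Shapley–Folkman bound on the spectral gap of noisy decomposition for large-scale mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Right-hand side allocation turns a separable mixed integer program with one coupling constraint into a nonconvex allocation problem, on which the distributed subgradient iteration can be trapped in local minima. We study this iteration with Gaussian noise on the communication links. The constraint is penalized, and the allocations are confined by a quadratic term that does not change the optimal value. We prove that, in continuous time and at inverse temperature $\beta$, the relaxation time is at most $\mathrm{poly}(\beta)\,e^{\beta(\rho_1+\rho_2)}/\sigma_2$. Here $\rho_1,\rho_2$ are the two largest nonconvexities of the subproblems and $\sigma_2$ is the algebraic connectivity of the network. The number $N$ of agents does not appear, and the exponent is optimal. For scalar allocations coupled by any $m$ linear equations, the optimal exponent is the sum of the $m+1$ largest nonconvexities. The proof rests on a hidden convexity of product measures conditioned on an affine subspace through their mean, which also yields a logarithmic Sobolev inequality uniform in $N$. Consequently, a discrete-time algorithm reaches an expected penalized cost within $\varepsilon N$ of the global optimum in $\chi^2\log(e\chi)\,(e/\varepsilon)^{O(1+\rho_1/\varepsilon)}$ rounds, in normalized units, where $\chi$ is the condition number of the network. Without noise, exponentially many random restarts can be necessary.

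**Keywords** mixed integer programming, decomposition methods, distributed optimization, spectral gap, logarithmic Sobolev inequality

## 1 Introduction

Many large mixed integer programming (MIP) problems consist of $N$ small problems that share one resource. Right-hand side allocation gives each agent a share of the resource and lets neighbors trade shares according to their multipliers. Tian, Liu and Yu [1] applied this method to mixed integer nonlinear programs. They showed that the subproblem value functions are piecewise convex when the continuous and integer variables are separated, and they proposed a distributed iteration for the master problem. The iteration is local, so their experiments seek the global optimum by restarting it from 100 random points. This raises a basic question. Must the effort that such an iteration needs to leave poor local minima grow exponentially with $N$?

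Existing global guarantees mostly avoid the nonconvex master problem. By the Shapley–Folkman lemma, the duality gap of a separable problem with $m$ coupling constraints is controlled by at most $m+1$ agents [2, 3]. Refs. [4–6] exploit this by solving a convexified or dual problem and then recovering a solution. These results say nothing about local dynamics on the nonconvex problem itself. For smooth nonconvex allocation, Ref. [7] proved that a noisy Laplacian gradient method escapes saddle points, which is again a local guarantee. Langevin dynamics do converge globally [8, 9], but the general bounds are exponential in the dimension. In particular, the perturbation principle of Holley and Stroock [10] loses a factor $e^{\beta\rho}$ for every agent with nonconvexity $\rho$.

In statistical physics, the noisy allocation dynamics is known as the conservative Ginzburg–Landau model. Spectral gap and logarithmic Sobolev bounds uniform in $N$ were proved for bounded smooth perturbations of a quadratic potential in [11–13]. Refs. [14, 15] treat perturbations of uniformly convex potentials, Ref. [16] allows inhomogeneous and weakly interacting sites, and Ref. [17] covers potentials that are merely convex. These works concern a single conserved sum and mostly rely on local central limit theorems. To our knowledge, they neither determine the low-temperature exponent uniformly in $N$ nor cover an arbitrary constraint matrix.

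This paper shows that the Shapley–Folkman principle also holds for the spectral gap: only $m+1$ agents contribute to the exponent, however many there are. We begin with a general product measure conditioned on $m$ linear equations that its mean satisfies. After multiplication by an explicit $m\times m$ determinant, it becomes log-concave in suitable coordinates. This gives a weighted Poincaré inequality with constant one, without any convexity assumption (Theorem 1). The coordinates come from the theory of moment measures [18, 19], whose connection with Stein kernels and weighted Poincaré inequalities is due to Fathi [20]; see also [21]. The new point is that this structure survives the conditioning exactly.

For costs that are Lipschitz perturbations of a quadratic, we deduce explicit Poincaré and logarithmic Sobolev inequalities, uniform in $N$, in the constraint matrix and in the right-hand side (Theorem 2). The agents may all be different and nonsmooth. The superquadratic potentials of [14, 15] are covered only by the weighted inequality. We then bound the relaxation time of the noisy dynamics and the number of rounds of its discretization (Theorems 3 and 4). Finally, we show that the exponent of the spectral gap is optimal and that random restarts cannot replace the noise.

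## 2 Preliminaries

### 2.1 Problem formulation

As in [1], consider

$$
\min\ \sum_{i=1}^N f_i(x_i,y_i)\quad\text{s.t.}\quad \sum_{i=1}^N g_i(x_i,y_i)\le 0,\quad (x_i,y_i)\in X_i\times Y_i,\tag{1}
$$

where $N\ge2$, each $g_i$ is scalar, and a violation of the coupling constraint is charged at a rate $M>0$.

**Assumption 1** (Compactness). Each $X_i$ is nonempty and compact, each $Y_i$ is a nonempty finite integer set, and $f_i,g_i$ are continuous.

Choose $R>0$ with $|g_i|\le R/2$ for all $i$. Dividing $g_i$ by $R$ and $f_i$ by $MR$, we assume throughout that $M=1$ and $|g_i|\le1/2$. Costs are thus measured in units of $MR$. The penalized optimal value is

$$
p^*=\min_{(x_i,y_i)\in X_i\times Y_i}\Big\{\sum_i f_i(x_i,y_i)+\Big(\sum_i g_i(x_i,y_i)\Big)^+\Big\}.\tag{2}
$$

It is at most the optimal value of (1), with equality when the penalty is exact.

### 2.2 Decomposition and the Gibbs measure

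Given an allocation $z_i\in\mathbb R$, agent $i$ solves

$$
p_i(z_i)=\min_{(x_i,y_i)\in X_i\times Y_i}\big\{f_i(x_i,y_i)+(g_i(x_i,y_i)-z_i)^+\big\}.\tag{3}
$$

The function $p_i$ is nonincreasing and 1-Lipschitz. Its *nonconvexity* $\rho_i$ is the supremum of the difference between $p_i$ and its convex envelope. Since $|p_i(s)-\min f_i-(-s)^+|\le1/2$, we have $\rho_i\le1$. Put

$$
q(s)=\tfrac12\big((|s|-1)^+\big)^2,\qquad P_i=p_i+q,\qquad P(z)=\sum_iP_i(z_i).\tag{4}
$$

The minimum of $P$ subject to $\sum_i z_i=0$ is $p^*$. Indeed, $\sum_i(g_i-z_i)^+\ge(\sum_i g_i)^+$ gives $P\ge p^*$. Conversely, at a minimizer of (2), the allocations $z_i=g_i-N^{-1}\sum_jg_j$ lie in $[-1,1]$ and attain $p^*$.

We analyze a more general model. Let $A$ be an $m\times N$ matrix of rank $m$, where $1\le m<N$, with columns $a_i$. Let $b\in\mathbb R^m$, and let the costs satisfy the following condition.

**Assumption 2** (Costs). Each $P_i:\mathbb R\to\mathbb R$ is locally Lipschitz, and $P_i'(s)-s$ lies almost everywhere in an interval of length $D$, which may depend on $i$. There are convex functions $V_i$ with $V_i\le P_i\le V_i+\rho_i$. The agents are numbered so that $\rho_1\ge\cdots\ge\rho_N$.

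The costs (4) satisfy Assumption 2 with $D=3$, because $p_i'\in[-1,0]$ and $q'(s)-s\in[-1,1]$. Problem (1) corresponds to $A=(1,\dots,1)$ and $b=0$. For $\beta>0$, the *Gibbs measure* is the probability measure

$$
\mu_\beta(dz)\propto e^{-\beta\sum_iP_i(z_i)}\,dz\quad\text{on }\{z:Az=b\}.
$$

On an affine subspace, $dz$ denotes Lebesgue measure and $\nabla$ the tangential gradient. Test functions $F$ are bounded and locally Lipschitz; the inequalities below extend to unbounded ones by truncation. For a finite measure $\mu$, define

$$
\mathrm{Var}_\mu(F)=\inf_{c\in\mathbb R}\int(F-c)^2d\mu,\qquad
\mathrm{Ent}_\mu(F^2)=\inf_{c>0}\int\Big(F^2\log\frac{F^2}{c}-F^2+c\Big)d\mu.
$$

For probability measures these are the usual variance and entropy. Both integrands are nonnegative, so both quantities are monotone and positively homogeneous in $\mu$, as used in [10].

We need two classical inequalities. Let $W$ be a $C^2$ function with positive definite Hessian on an open convex set, and suppose that $\gamma=e^{-W}du$ is finite. The Brascamp–Lieb inequality [22, 23] states that

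$$
\mathrm{Var}_\gamma(G)\le\int\big\langle(\nabla^2W)^{-1}\nabla G,\nabla G\big\rangle\,d\gamma.\tag{5}
$$

If the domain is the whole space and $\nabla^2W\succeq tI$ with $t>0$, the Bakry–Émery criterion [24] gives

$$
\mathrm{Ent}_\gamma(G^2)\le\frac2t\int|\nabla G|^2d\gamma.\tag{6}
$$

### 2.3 Hidden convexity of conditioned product measures

Let $\nu_i$ be a positive continuous probability density on an open interval $I_i$, with finite mean $\bar z_i$. Its *Stein kernel* is

$$
\tau_i(s)=\frac1{\nu_i(s)}\int_s^{\sup I_i}(r-\bar z_i)\nu_i(r)\,dr
=\frac1{\nu_i(s)}\int_{\inf I_i}^s(\bar z_i-r)\nu_i(r)\,dr.
$$

It is positive and continuous, and $(\tau_i\nu_i)'(s)=-(s-\bar z_i)\nu_i(s)$. Define

$$
\Omega=\Big\{z\in\prod_iI_i:Az=A\bar z\Big\},\qquad \nu(dz)=\prod_i\nu_i(z_i)\,dz\ \text{ on }\Omega,
$$

$$
T(z)=\mathrm{diag}\big(\tau_1(z_1),\dots,\tau_N(z_N)\big),\qquad w(z)=\det\big(AT(z)A^{\top}\big).
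$$

Let $A_F(z)$ be the $(m+1)\times N$ matrix obtained by appending the row $\nabla F(z)^{\top}$ to $A$.

**Theorem 1.** The measure $w\nu$ is finite, and the gradient of a strictly convex function on $\Omega$ maps it to a log-concave measure. Moreover, for every test function $F$,

$$
\inf_c\int(F-c)^2\det(ATA^{\top})\,d\nu\ \le\ \int\det(A_FTA_F^{\top})\,d\nu.\tag{7}
$$

In particular, for $A=(1,\dots,1)$,

$$
\inf_c\int(F-c)^2\sum_i\tau_i\,d\nu\ \le\ \int\sum_{i<j}\tau_i\tau_j(\partial_iF-\partial_jF)^2\,d\nu.
$$

*Proof.* Translate so that $\bar z=0$. Replacing $A$ by $(AA^{\top})^{-1/2}A$ multiplies both sides of (7) by the same constant, so assume that $AA^{\top}=I$. Then $\Omega$ is an open convex neighborhood of $0$ in $E=\ker A$.

First, define a strictly convex function $\psi_i$ on $I_i$ by

$$
\psi_i''=1/\tau_i,\qquad \psi_i'(0)=0,\qquad \psi_i(0)=\log\big(\tau_i(0)\nu_i(0)\big).
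$$

The functions $\log(\tau_i\nu_i)(s)$ and $\psi_i(s)-s\psi_i'(s)$ agree at $0$, and both have derivative $-s/\tau_i(s)$. Hence

$$
\tau_i(s)\nu_i(s)=\exp\big(\psi_i(s)-s\psi_i'(s)\big).\tag{8}
$$

Let $\Psi$ be the restriction of $\sum_i\psi_i(z_i)$ to $\Omega$. Every $z\in\Omega$ is itself tangent to $E$, so

$$
\langle z,\nabla\Psi(z)\rangle=\sum_iz_i\psi_i'(z_i).\tag{9}
$$

This is where we use that the subspace passes through the mean.

Next, we change variables. We have

$$
s\psi_i'(s)\ge\int_0^s\frac{r\,dr}{\tau_i(r)}=\log\frac{(\tau_i\nu_i)(0)}{(\tau_i\nu_i)(s)}\ge0,
$$

and the logarithm tends to infinity at an endpoint of $I_i$. By (9), $|\nabla\Psi|\to\infty$ at every boundary point of $\Omega$. Thus $\Psi$ is of Legendre type. By [25, Theorem 26.5], $\nabla\Psi$ is a bijection from $\Omega$ onto the interior $\Omega^*$ of the domain of the conjugate $\Psi^*$, taken in $E$. The set $\Omega^*$ is convex.

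Let the columns of $B$ form an orthonormal basis of $E$. In this basis the Hessian of $\Psi$ is $H=B^{\top}T^{-1}B\succ0$. Therefore $u=\nabla\Psi(z)$ is a $C^1$ diffeomorphism and $\nabla^2\Psi^*(u)=H(z)^{-1}$. By (8) and (9),

$$
e^{-\Psi^*(u)}=e^{\Psi(z)-\langle z,\nabla\Psi(z)\rangle}=\det T(z)\prod_i\nu_i(z_i).\tag{10}
$$

The matrix $O=[A^{\top}\ B]$ is orthogonal, and $H$ is the lower right block of $(O^{\top}TO)^{-1}$. Block inversion gives

$$
H^{-1}=B^{\top}TB-B^{\top}TA^{\top}(ATA^{\top})^{-1}ATB,\qquad \det H=\frac{w}{\det T}.\tag{11}
$$

Since $du=\det H\,dz$, Eqs. (10) and (11) yield

$$
e^{-\Psi^*(u)}\,du=w(z)\,\nu(dz).\tag{12}
$$

The left side is log-concave. It is finite because $\Psi$ is bounded on a ball of some radius $r>0$ around $0$, which gives $\Psi^*(u)\ge r|u|-C$.

Finally, write $\nabla F=Bv$ and $G(u)=F(z)$. In the chosen basis, $\nabla G=H^{-1}v$. Applying (5) with $W=\Psi^*$ gives

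$$
\mathrm{Var}_{w\nu}(F)\le\int v^{\top}H^{-1}v\;w\,d\nu.\tag{13}
$$

By (11) and the Schur determinant formula, $w\,v^{\top}H^{-1}v=\det(A_FTA_F^{\top})$. This proves (7). The case $A=(1,\dots,1)$ follows from the Cauchy–Binet formula. ∎

**Remark 1.** The constant in (7) is optimal, since equality holds for Gaussian $\nu_i$ and linear $F$. To see the analogy with the Shapley–Folkman lemma, expand

$$
w=\sum_{|S|=m}\det(A_S)^2\prod_{i\in S}\tau_i,
$$

where $A_S$ consists of the columns indexed by $S$. The function $\tau_i\nu_i$ is unimodal, whatever $\nu_i$ is. Hence $w\nu$ is a mixture of measures in each of which only $m$ agents have had their barriers removed. Theorem 1 says that this small modification already makes the whole system log-concave in the variable $u$.

When the kernels are bounded above and below, the weights can be removed.

**Proposition 1.** Suppose that $I_i=\mathbb R$ and $t\le\tau_i\le\kappa_it$ for all $i$, where $t>0$ and $\kappa_1\ge\cdots\ge\kappa_N$. Let $\mu$ be the normalization of $\nu$. Then

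$$
\mathrm{Var}_\mu(F)\le t\prod_{i=1}^{m+1}\kappa_i\int|\nabla F|^2d\mu,\qquad
\mathrm{Ent}_\mu(F^2)\le2t\kappa_1\prod_{i=1}^{m+1}\kappa_i\int|\nabla F|^2d\mu.
$$

*Proof.* Assume again that $AA^{\top}=I$. Then $w\ge t^m$, so $\nu$ is finite. By the Cauchy–Binet formula,

$$
\det(A_FTA_F^{\top})=\sum_{|S|=m+1}\det\big((A_F)_S\big)^2\prod_{i\in S}\tau_i
\le t^{m+1}\prod_{i=1}^{m+1}\kappa_i\;|\nabla F|^2,\tag{14}
$$

because $\det(A_FA_F^{\top})=|\nabla F|^2$. Since $t^m\mathrm{Var}_\nu(F)\le\mathrm{Var}_{w\nu}(F)$, the first claim follows from (7).

For the second claim, note that $tI\preceq H^{-1}\preceq\kappa_1tI$. In particular $\Psi$ is strongly convex on $E$, so $\Omega^*=E$. By (6) and (12),

$$
t^m\,\mathrm{Ent}_\nu(F^2)\le\mathrm{Ent}_{w\nu}(F^2)\le\frac2t\int|H^{-1}v|^2w\,d\nu\le2\kappa_1\int v^{\top}H^{-1}v\;w\,d\nu.
$$

The last integrand is the left side of (14), and the claim follows. ∎

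### 2.4 Bounds on the function $\tau_i$

Set

$$
K=D\sqrt\beta,\qquad t=\frac1{4\beta(1+K)^2},\qquad \kappa_i=8(1+D\sqrt\beta)^4\,e^{\beta\rho_i}.\tag{15}
$$

**Lemma 1.** Let Assumption 2 hold. For every $\theta\in\mathbb R$, the Stein kernel of the density proportional to $e^{-\beta P_i(s)+\theta s}$ satisfies $t\le\tau_i\le\kappa_it$. It is locally Lipschitz, and $|\tau_i'|\le t^{-1/2}\tau_i$ almost everywhere.

*Proof.* In the variable $x=\sqrt\beta(s-\bar z_i)$, write the density as $e^{-U}$ and its Stein kernel as $\tau$. Then $\tau(x)=\beta\tau_i(s)$. The function $U'(x)-x$ lies in an interval of length $K$ and has mean zero under $e^{-U}$. Therefore

$$
|U'(x)-x|\le K\quad\text{almost everywhere}.
$$

Also $V\le U\le V+\delta$ for some convex $V$, with $\delta=\beta\rho_i$. These properties are invariant under the reflection $x\mapsto-x$.

For the lower bound, we may take $x\ge0$. Put $r_0=1/(1+K)$. Then

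$$
\tau(x)\ge\int_0^\infty(x+r)e^{-xr-r^2/2}e^{-Kr}\,dr\ge\int_0^\infty re^{-r^2/2-Kr}\,dr\ge\int_0^{r_0}re^{-r/r_0}\,dr\ge\frac{r_0^2}4.
$$

The second inequality holds because the first integral is $\mathbb E e^{-KS}$ for a random variable with $\Pr(S>r)=e^{-xr-r^2/2}$, and $S$ decreases stochastically as $x$ increases.

For the upper bound, first let $x\ge2K$. Then $r\le2U'(r)$ for $r\ge x$, so

$$
\int_x^\infty re^{-U(r)}dr\le2e^{-U(x)}.
$$

Thus $\tau\le2$ on $\{|x|\ge2K\}$. Now let $|x|<2K$. After a reflection, we may assume that $V$ is nondecreasing on $[x,\infty)$. Then $U(r)\ge U(x)-\delta$ for $r\ge x$, and

$$
\tau(x)e^{-U(x)}\le\int_{x^+}^{2K}re^{-U(r)}dr+2e^{-U(2K)}\le(2K^2+2)e^{\delta-U(x)}.
$$

Hence $\tau\le2(1+K)^2e^\delta$ everywhere. Dividing both bounds by $\beta$ gives $t\le\tau_i\le\kappa_it$.

Finally, $\tau$ is locally Lipschitz and $\tau'=\tau\,(U'-x)+x(\tau-1)$. For $x>0$,

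$$
x|\tau(x)-1|e^{-U(x)}=x\Big|\int_x^\infty(r-U'(r))e^{-U(r)}dr\Big|\le K\int_x^\infty re^{-U(r)}dr=K\tau(x)e^{-U(x)}.
$$

The case $x<0$ is symmetric. Thus $|\tau'|\le2K\tau$, and $|\tau_i'|\le2K\sqrt\beta\,\tau_i\le t^{-1/2}\tau_i$. ∎

### 2.5 Functional inequalities for the Gibbs measure

**Theorem 2.** Let Assumption 2 hold, and let $\kappa_i$ be given by (15). For every $N$, every $A$ of rank $m<N$, every $b$ and every $\beta>0$, the following statements hold.

(a) The Poincaré inequality holds in the form

$$
\mathrm{Var}_{\mu_\beta}(F)\le\frac{\big[8(1+D\sqrt\beta)^4\big]^{m+1}}{\beta}\;e^{\beta(\rho_1+\cdots+\rho_{m+1})}\int|\nabla F|^2d\mu_\beta.
$$

(b) The logarithmic Sobolev inequality holds in the form

$$
\mathrm{Ent}_{\mu_\beta}(F^2)\le\frac{2\kappa_1}{\beta}\prod_{i=1}^{m+1}\kappa_i\int|\nabla F|^2d\mu_\beta.
$$

(c) Put $\ell=\max_i a_i^{\top}(AA^{\top})^{-1}a_i$. If $m\ell\kappa_1^2\le1$, then

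$$
\mathrm{Var}_{\mu_\beta}(F)\le\frac{\kappa_1}{\beta}\int|\nabla F|^2d\mu_\beta.
$$

*Proof.* Consider the smooth convex function

$$
\lambda\mapsto\sum_i\log\int e^{-\beta P_i(s)+(a_i^{\top}\lambda)s}\,ds-b^{\top}\lambda,\qquad\lambda\in\mathbb R^m.
$$

The integrals are finite because each $P_i$ grows quadratically. Since $e^{-\beta P_i}$ has full support, the $i$th term grows superlinearly in $|a_i^{\top}\lambda|$. As $A$ has rank $m$, the function has a minimizer $\lambda$.

Let $\nu_i(s)\propto e^{-\beta P_i(s)+(a_i^{\top}\lambda)s}$. Stationarity gives $A\bar z=b$. The factor $e^{\lambda^{\top}Az}$ is constant on $\{Az=b\}$, so $\mu_\beta$ is the normalization of $\nu$. Parts (a) and (b) now follow from Lemma 1, Proposition 1 and $t\le1/(4\beta)$.

For (c), let $\ell_i(z)=\tau_i\,a_i^{\top}(ATA^{\top})^{-1}a_i$. These numbers sum to $m$ and lie in $[0,\kappa_1\ell]$. The $i$th partial derivative of $\log w$ in $\mathbb R^N$ is $\ell_i\tau_i'/\tau_i$. By Lemma 1,

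$$
|\nabla\log w|^2\le\frac{m\kappa_1\ell}{t}\le\frac1{\kappa_1t}.
$$

We finish with a standard perturbation argument (cf. [26]). Choose $c$ such that $(F-c)w^{-1/2}$ has mean zero under $w\nu$. Apply (13) to this function and use $H^{-1}\preceq\kappa_1tI$. With norms in $L^2(\mu_\beta)$,

$$
\|F-c\|\le\sqrt{\kappa_1t}\,\big\|\nabla F-\tfrac12(F-c)\nabla\log w\big\|\le\sqrt{\kappa_1t}\,\|\nabla F\|+\tfrac12\|F-c\|.
$$

Hence $\mathrm{Var}_{\mu_\beta}(F)\le4\kappa_1t\|\nabla F\|^2$, which proves (c). ∎

**Remark 2.** Proposition 1 also removes the derivative bounds on the perturbation that are assumed in [11–13]. Suppose that $U(x)=(x-c)^2/2+\varphi(x)$, where $\varphi$ is continuous with oscillation at most $\delta$, and that $e^{-U}$ is a probability density with mean zero. Its relative entropy with respect to the normal law $N(c,1)$ lies between $c^2/2$ and $\delta$, so $|c|\le\sqrt{2\delta}$. The lower bound computation in Lemma 1 gives $\tau\ge e^{-\delta}/\big(4(1+\sqrt{2\delta})^2\big)$. For $x\ge c$, and symmetrically for $x\le c$,

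$$
\tau(x)\le e^\delta\int_0^\infty(x-c+r+|c|)e^{-(x-c)r-r^2/2}dr\le e^\delta\big(1+\sqrt{\pi\delta}\big).
$$

This class is stable under exponential tilts and translations. Both inequalities therefore hold for such site potentials, with constants depending only on $m$ and $\delta$.

## 3 Algorithm and convergence analysis

We return to problem (1), so that $D=3$ and $\kappa_i=8(1+3\sqrt\beta)^4e^{\beta\rho_i}$. The agents communicate over a connected undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Let $\mathcal L$ be its Laplacian, let $\sigma_2$ and $\sigma_N$ be the smallest and largest nonzero eigenvalues of $\mathcal L$, and let $\chi=\sigma_N/\sigma_2$.

With multipliers $\lambda_i=-p_i'(z_i)$, the allocation iteration of [1, 5] takes the form

$$
z_i(k+1)=z_i(k)+h_k\sum_{j\in\mathcal N_i}\big(\lambda_i(k)-\lambda_j(k)\big).\tag{16}
$$

We add the confinement $q$ and a random transfer along each edge. In continuous time this gives

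$$
dz_i=-\sum_{j\in\mathcal N_i}\big(P_i'(z_i)-P_j'(z_j)\big)\,ds+\sqrt{2/\beta}\sum_{j\in\mathcal N_i}dW_{ij},\tag{17}
$$

where $W_{ij}=-W_{ji}$ are standard Brownian motions, independent across edges. The total allocation is conserved. On $\{\sum_iz_i=0\}$, we understand (17) as the $\mu_\beta$-reversible diffusion with Dirichlet form

$$
\mathcal D(F)=\frac1\beta\int\sum_{\{i,j\}\in\mathcal E}(\partial_iF-\partial_jF)^2\,d\mu_\beta.
$$

Its relaxation time, the inverse of its spectral gap, is $t_{\rm rel}=\sup_F\mathrm{Var}_{\mu_\beta}(F)/\mathcal D(F)$, taken over nonconstant $F$.

**Theorem 3.** Under Assumption 1, for every $N\ge2$ and $\beta>0$,

$$
t_{\rm rel}\le\frac{64(1+3\sqrt\beta)^8}{\sigma_2}\;e^{\beta(\rho_1+\rho_2)}.
$$

If $N\ge\kappa_1^2$, then $t_{\rm rel}\le8(1+3\sqrt\beta)^4e^{\beta\rho_1}/\sigma_2$.

*Proof.* We have $\mathcal D(F)\ge\beta^{-1}\sigma_2\int|\nabla F|^2d\mu_\beta$. Apply parts (a) and (c) of Theorem 2 with $m=1$ and $\ell=1/N$. ∎

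For the discrete algorithm we replace the multiplier by a difference quotient, which avoids the discontinuities of $p_i'$. Each agent then solves two small subproblems per round.

---

**Algorithm 1** Noisy distributed decomposition method

**Require:** $\beta\ge2$, step size $h>0$, and $z_i(0)=0$ for all $i$.

For $k=0,1,\dots$, each agent $i$ does the following.

1. Solve (3) at $z_i(k)\pm1/\beta$ and set
$$\lambda_i(k)=\tfrac\beta2\big[p_i(z_i(k)-1/\beta)-p_i(z_i(k)+1/\beta)\big]-q'(z_i(k)).$$
2. Exchange $\lambda_i(k)$ with each neighbor $j$, and share with it a fresh standard normal variable $\xi_{ij}(k)=-\xi_{ji}(k)$.
3. Update
$$z_i(k+1)=z_i(k)+h\sum_{j\in\mathcal N_i}\big(\lambda_i(k)-\lambda_j(k)\big)+\sqrt{2h/\beta}\sum_{j\in\mathcal N_i}\xi_{ij}(k).$$

**Output** after $k$ rounds: a minimizer $(x_i,y_i)$ of (3) at $z_i(k)$.

---

We use the following result of Vempala and Wibisono [27, Theorem 1]. Let $\pi\propto e^{-U}$ be a probability measure on $\mathbb R^n$. Suppose that $\nabla U$ is $L$-Lipschitz and that $\mathrm{Ent}_\pi(F^2)\le(2/a)\int|\nabla F|^2d\pi$ for all $F$. For $0<\eta\le a/(4L^2)$, the laws $\pi_k$ of the iteration $u\leftarrow u-\eta\nabla U(u)+\sqrt{2\eta}\,\xi$, with independent standard normal vectors $\xi$, satisfy

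$$
\mathrm{KL}(\pi_k\|\pi)\le e^{-a\eta k}\,\mathrm{KL}(\pi_0\|\pi)+\frac{8\eta nL^2}{a}.\tag{18}
$$

**Theorem 4.** Let Assumption 1 hold, let $\beta\ge2$, and set

$$
h=\frac{\sigma_2}{8\kappa_1^3\beta^2\sigma_N^2},\qquad Q=8\kappa_1^6\beta^2\chi^2.
$$

For every $k\ge1+Q\log Q$, the output of Algorithm 1 satisfies

$$
\mathbb E\Big[\sum_if_i(x_i,y_i)+\Big(\sum_ig_i(x_i,y_i)\Big)^+\Big]\le p^*+N\,\frac{14+2\log\beta}{\beta}.\tag{19}
$$

In particular, for $0<\varepsilon\le1$ and $\beta=21\varepsilon^{-1}\log(e/\varepsilon)$, the error is at most $\varepsilon N$ after

$$
\chi^2\log(e\chi)\,(e/\varepsilon)^{C(1+\rho_1/\varepsilon)}
$$

rounds, where $C$ is an absolute constant.

*Proof.* Let $\tilde p_i(s)$ be the average of $p_i$ over $[s-1/\beta,s+1/\beta]$. Put $\tilde P_i=\tilde p_i+q$ and $\tilde P(z)=\sum_i\tilde P_i(z_i)$. Then $\lambda_i(k)=-\tilde P_i'(z_i(k))$ and $|\tilde P_i-P_i|\le1/(2\beta)$. The derivative $\tilde P_i'$ is Lipschitz with constant $\beta/2+1\le\beta$. Averaging the convex envelope of $p_i$ shows that $\tilde P_i$ satisfies Assumption 2 with $D=3$ and the same $\rho_i$. Since $|\tilde P_i'(s)-s|\le2$,

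$$
\tfrac14|z|^2-4N\le\tilde P(z)-\tilde P(0)\le|z|^2+2N.\tag{20}
$$

Let $E=\{\sum_iz_i=0\}$ and $n=N-1$. Let $\pi\propto e^{-\beta\tilde P}$ on $E$, and let $\pi_k$ be the law of $z(k)$.

First, we bound the divergence after one round. The vector $z(1)$ is Gaussian on $E$ with covariance $(2h/\beta)\mathcal L$, and its mean has norm at most $h\sigma_N\sqrt N$. Since $h\sigma_N\le1$, we have $\mathbb E|z(1)|^2\le2N$. Its differential entropy is at least $\frac n2\log(4\pi eh\sigma_2/\beta)$. By (20),

$$
\beta\,\mathbb E\big[\tilde P(z(1))-\tilde P(0)\big]\le4\beta N,\qquad
\log\int_Ee^{-\beta(\tilde P-\tilde P(0))}dz\le4\beta N+\frac n2\log\frac{4\pi}\beta.
$$

As $h\sigma_2\ge1/Q$, it follows that

$$
\mathrm{KL}(\pi_1\|\pi)\le8\beta N+\tfrac N2\log Q\le NQ.
$$

Next, use the variable $u=\mathcal L^{-1/2}z$ on $E$. In law, Algorithm 1 is the iteration in (18) with $U(u)=\beta\tilde P(\mathcal L^{1/2}u)$ and $\eta=h/\beta$. We may take $L=\beta^2\sigma_N$ and, by Theorem 2(b), $a=\beta\sigma_2/\kappa_1^3$. Our choice of $h$ gives $\eta=a/(8L^2)$ and $a\eta=1/Q$. Hence, for $k\ge1+Q\log Q$,

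$$
\mathrm{KL}(\pi_k\|\pi)\le e^{-(k-1)/Q}NQ+n\le2N.
$$

It remains to convert this into a bound on the cost. Let $z^*$ minimize $\tilde P$ on $E$, and put $G=\tilde P-\tilde P(z^*)\ge0$. By (20) and smoothness,

$$
\tfrac14|z|^2-4N\le G(z)\le\tfrac\beta2|z-z^*|^2\quad\text{on }E.
$$

Since $\beta\ge2$, this gives

$$
\int_Ee^{-\beta G/2}dz\le\int_Ee^{-G}dz\le e^{4N}(4\pi)^{n/2},\qquad\int_Ee^{-\beta G}dz\ge(2\pi/\beta^2)^{n/2}.
$$

The variational inequality for relative entropy now yields

$$
\frac\beta2\,\mathbb E\,G(z(k))\le\mathrm{KL}(\pi_k\|\pi)+\log\frac{\int_Ee^{-\beta G/2}dz}{\int_Ee^{-\beta G}dz}\le N\big(6+\log(\sqrt2\,\beta)\big).
$$

The penalized cost of the output is at most $P(z(k))$, and $P(z(k))-p^*\le G(z(k))+N/\beta$. This proves (19), because $13+\log2<14$.

For the last claim, put $r=\log(e/\varepsilon)\ge1$. Then

$$
14+2\log\beta\le14+2\log21+4(r-1)\le21r=\varepsilon\beta.
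$$

Moreover $e^{\beta\rho_1}=(e/\varepsilon)^{21\rho_1/\varepsilon}$, which gives the stated number of rounds. ∎

**Remark 3.** On bounded-degree expanders and on complete graphs, $\chi$ is bounded, so the number of rounds is independent of $N$. The output need not satisfy the coupling constraint exactly. If halving the penalty lowers the optimal value (2) by at most $\Delta$, then Theorem 4 bounds the expected violation by $2(\varepsilon N+\Delta)$.

Theorem 4 concerns the local iteration on the nonconvex problem. Methods that solve the convexified problem [3–6] reach better accuracy and have no exponential dependence on $1/\varepsilon$.

## 4 Examples

We give two families of instances that can be analyzed exactly; no numerical experiments are reported. The first shows that the exponents in Theorem 2(a) and in the first bound of Theorem 3 cannot be lowered.

**Proposition 2.** (a) For every $N\ge2$ there is an instance of (1) with $\rho_1=\rho_2=1/4$ such that, on every connected graph, $\beta^{-1}\log t_{\rm rel}\to\rho_1+\rho_2$ as $\beta\to\infty$.

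(b) Let $N>m$ and $\rho_1\ge\cdots\ge\rho_{m+1}>0$. There are $A$, $b$ and costs satisfying Assumption 2 whose optimal Poincaré constant $C_\beta$ satisfies $\beta^{-1}\log C_\beta\to\rho_1+\cdots+\rho_{m+1}$.

*Proof.* (a) For $i=1,2$, take $y_i\in\{-1,1\}$, $g_i=y_i/2$ and $f_i=-g_i/2$. For $i\ge3$, take $f_i=g_i=0$. Then

$$
p_i(s)+\tfrac s2=\tfrac12\,\mathrm{dist}\big(s,\{\pm\tfrac12\}\big)\quad(i\le2),\qquad p_i(s)+\tfrac s2=\tfrac12|s|\quad(i\ge3).
$$

On $\{\sum_iz_i=0\}$, the function $P$ is even and nonnegative, and it vanishes at $\pm(\frac12,-\frac12,0,\dots,0)$. Since $\sum_{i\ge3}|z_i|\ge|z_2|-|z_1|$, we have $P(z)\ge\frac12-|z_1|$.

For large $\beta$, integration near a zero of $P$ shows that the normalizing constant of $\mu_\beta$ is at least $c_N\beta^{-(N-1)}$. On $\{|z_1|\le1/\beta\}$ we have $e^{-\beta P}\le e^{-(\beta-1)(1/2-1/\beta)}e^{-P}$. Therefore

$$
\mu_\beta(|z_1|\le1/\beta)\le C_N\beta^{N-1}e^{-\beta/2}.
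$$

Let $F=\max\{-1,\min\{1,\beta z_1\}\}$. Its mean is zero, its variance tends to one, and $\mathcal D(F)\le N\beta\,\mu_\beta(|z_1|\le1/\beta)$. This gives the lower bound on $t_{\rm rel}$, and Theorem 3 gives the upper bound.

(b) Impose $z_1=\cdots=z_{m+1}$. Take $P_i(s)=\rho_i\,\mathrm{dist}(s,\{\pm1\})+q(s)$ for $i\le m+1$, and $P_i=q$ otherwise. Assumption 2 holds with $D=2+2\rho_1$. On the subspace, the total cost is even, has minimum zero, and is at least $(1-|z_1|)\sum_{i\le m+1}\rho_i$. The same test function gives the lower bound, and Theorem 2(a) gives the upper bound. ∎

The second family shows that restarts from a fixed distribution are no substitute for the noise. At a kink of a convex piece, the iteration (16) may use any multiplier of that piece.

**Proposition 3.** Let $N$ be even, let the graph have maximum degree $d$, and let $0\le h_k<1/(4d)$. For every distribution of starting allocations with zero sum and almost surely nonzero coordinates, there is an instance of (1) on which the iterates of (16) satisfy

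$$
\Pr\Big(\inf_k\sum_ip_i(z_i(k))<p^*+\frac N{32}\Big)\le(N+1)e^{-N/8}.
$$

*Proof.* Let $\zeta\in\{\pm1\}^N$ have zero sum. Take $y_i\in\{0,1\}$, $g_i=\zeta_i(2-3y_i)/4$ and $f_i=y_i/8-g_i/2$. Then

$$
p_i(s)+\tfrac s2=\min\Big\{\tfrac12\big|s-\tfrac{\zeta_i}2\big|,\ \tfrac18+\tfrac12\big|s+\tfrac{\zeta_i}4\big|\Big\},
$$

and $p^*=0$, attained at $y=0$. The second piece is active when $\zeta_is<0$, and the first when $\zeta_is>0$.

All multipliers lie in $[0,1]$. If $z_i>0$, the active piece has $g_i\ge1/4$. When $z_i<g_i$, we have $\lambda_i=1$, so $z_i$ does not decrease. When $z_i\ge g_i$, it decreases by less than $1/4$. Thus $z_i$ stays positive. Symmetrically, a negative allocation stays negative.

Consequently, at every iteration the cost is at least $\frac18\,\#\{i:\zeta_iz_i(0)<0\}$. For independent uniform signs, Hoeffding's inequality shows that this count is below $N/4$ with probability at most $e^{-N/8}$. Conditioning on $\sum_i\zeta_i=0$ costs a factor of at most $N+1$. Averaging over the starting point and then fixing a suitable $\zeta$ proves the claim. ∎

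On these instances, an error below $N/32$ requires exponentially many restarts. On networks with bounded $\chi$, Algorithm 1 attains a smaller expected error in a number of rounds that does not depend on $N$.

## 5 Conclusion

The nonconvexities of the agents do not add up in the spectral gap of noisy right-hand side allocation. For scalar allocations with Lipschitz-perturbed quadratic costs and $m$ coupling equations, only the $m+1$ largest nonconvexities enter the exponent. The remaining factor is independent of the number of agents, and the exponent is optimal. The reason is that a conditioned product measure becomes log-concave after reweighting by an $m\times m$ determinant and a change of variables. For mixed integer programs with one penalized coupling constraint, this yields a distributed algorithm whose number of rounds, at a fixed expected error per agent, depends on the network only through its condition number.

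Two questions remain open here. We do not know whether the additional factor $\kappa_1$ in the logarithmic Sobolev inequality is necessary. We have also not treated vector-valued allocations, for which this method would need two-sided Hessian bounds on multidimensional moment maps.
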